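# A SHORT PROOF OF THE GLASSERMAN–YU THRESHOLD IN AMERICAN OPTION PRICING

Claude

*Autonomous unpublished manuscript*

Regression methods for American options estimate the coefficients of basis functions from simulated paths. Glasserman and Yu proved that, for Brownian motion and Hermite polynomials of degree at most $K$, the worst-case error from $N$ paths passes from zero to infinity at $K=\log N/(2\log(2+\sqrt\rho))$, where $\rho$ is the ratio of two exercise dates. We give a short proof of this theorem. The fourth moment that governs the error is the sum of the squares of the terms in the expansion of $(1+1+\sqrt\rho)^K$. The threshold follows from the Cauchy–Schwarz inequality, with bounds valid for every $K$ and $N$. We also give short proofs of their two companion results in stronger form. For geometric Brownian motion we find the exact threshold, and for several periods we obtain a growth condition that does not depend on the number of periods.

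*Key words and phrases.* Optimal stopping, quasi-regression, Hermite polynomials, trinomial theorem, Toeplitz matrices.

## 1. Introduction

The holder of an American option must repeatedly compare the payoff from exercising with the expected value of waiting. When the state has many components, this conditional expectation is commonly estimated by regression on simulated paths, following Carrière [4], Longstaff and Schwartz [13] and Tsitsiklis and Van Roy [17]. A richer basis gives a better approximation, but its coefficients take more paths to estimate.

Convergence for a fixed basis was established in [17] and by Clément, Lamberton and Protter [5]. Glasserman and Yu [8] let the degree $K$ of a polynomial basis grow with the number of paths $N$. Their main theorem identifies the critical degree for Brownian motion exactly, as $\log N/(2\log(2+\sqrt\rho))$. For geometric Brownian motion they place it between two multiples of $\sqrt{\log N}$. Gerhold [7] carried their method over to several Lévy processes. Kim [11] also reports exponential growth of the sample size, in an analysis by polynomial chaos; we have seen only the abstract of that paper, which states no threshold constant. Stentoft [16] showed that polynomially many paths suffice on a bounded state space.

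The only proof of the exact Brownian threshold known to us is the one in [8]. It reduces the error to fourth moments and writes these as binomial sums, using the linearization, orthogonality and martingale properties of Hermite polynomials. It then locates the largest summand asymptotically, evaluates it by Stirling's formula and simplifies the resulting exponent.

We keep the reduction to fourth moments and replace the rest by one observation. Read directly from the generating function, the relevant moment is $\sum w_{ab}^2$, where the $w_{ab}$ are the terms in the trinomial expansion of $(1+1+\sqrt\rho)^K$. A sum of squares of polynomially many positive numbers equals the square of their sum up to a polynomial factor. Hence no summand has to be located or estimated, and no asymptotic analysis is needed. The only property of Hermite polynomials that we use is their definition.

Computing moments of Hermite polynomials from the generating function is classical, and is one form of the diagram formula (see Janson [10]). For a single Gaussian variable, fourfold products were studied by Azor, Gillis and Victor [1] and $L^p$ norms by Larsson-Cohn [12]. Lyman [14] gives recursions for correlated variables. Sums of squared multinomial coefficients are treated by Richmond and Shallit [15]. Our contribution to the main theorem is the shorter argument, and it relies on none of the results of these papers or of [8].

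Section 2 fixes the notation and the algorithm. Section 3 treats one period: the main theorem is in Section 3.1 and the exact lognormal threshold in Section 3.2. Section 4 treats several periods. The lemmas of Section 3 are proved in Section 5, and the results of Section 4 in Section 6. The complete proof of the main theorem consists of the opening of Section 3 and Sections 3.1 and 5.1.

## 2. Problem formulation

We work with the model and the algorithm of [8].

### 2.1. The stopping problem

Let $S$ be a Markov process with $S(0)$ fixed. Let $0=t_0<t_1<\dots<t_m$ be the exercise dates, and write $S_n=S(t_n)$. Exercise at $t_n$ pays $h_n(S_n)\ge0$. The continuation values are given by $C_m^*=0$ and
$$C_n^*(x)=\mathsf E\big[\max\{h_{n+1}(S_{n+1}),C_{n+1}^*(S_{n+1})\}\mid S_n=x\big].$$

### 2.2. Approximation by regression

For $1\le n\le m$, let $\psi_n=(\psi_{n0},\dots,\psi_{nK})^\top$ be a vector of basis functions. We assume throughout:

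(A0) $\psi_{n0}\equiv1$, and the matrix $\Psi_n=\mathsf E[\psi_n(S_n)\psi_n(S_n)^\top]$ is finite and nonsingular.

The least-squares projection of a random variable $Y$ on this basis is the function $\Pi_nY=\psi_n^\top\Psi_n^{-1}\mathsf E[Y\psi_n(S_n)]$. Using it in place of conditional expectation gives $C_m=0$ and
$$C_n=\Pi_n\big(V_{n+1}(S_{n+1})\big),\qquad V_{n+1}=\max\{h_{n+1},C_{n+1}\}.\tag{1}$$

The algorithm starts from $\hat C_m=0$. For $n=m-1,\dots,1$ it draws $N$ independent paths $S^{(i)}$, independent also of those already used, and sets
$$\hat C_n=\frac1N\sum_{i=1}^N\hat V_{n+1}(S_{n+1}^{(i)})\,\psi_n(S_n^{(i)})^\top\Psi_n^{-1}\psi_n,\qquad \hat V_{n+1}=\max\{h_{n+1},\hat C_{n+1}\}.\tag{2}$$

## 3. Single-period problem

Fix dates $0<t_1\le t_2$. Write $\Psi=\Psi_1$ and $X=(X_0,\dots,X_K)^\top=\psi_1(S_1)$. The coefficient vector of a response $Y$, and its estimate from $N$ independent copies of $(X,Y)$, are
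$$\beta=\Psi^{-1}\mathsf E[YX],\qquad \tilde\beta=\frac1N\sum_{i=1}^NY^{(i)}\Psi^{-1}X^{(i)}.\tag{3}$$
We study $\mathsf{MSE}(\tilde\beta)=\mathsf E|\tilde\beta-\beta|^2$, with $|\cdot|$ the Euclidean norm. As in [8], the worst case is taken over all $Y$ that satisfy:

(A1) $|\beta|=1$.

(A2) $Y$ is a linear combination of $\psi_{20}(S_2),\dots,\psi_{2K}(S_2)$.

Since $\tilde\beta$ is an average of independent vectors with mean $\beta$,
$$R_K:=1+N\sup_{|\beta|=1}\mathsf{MSE}(\tilde\beta)=\sup_{|\beta|=1}\mathsf E\big[Y^2|\Psi^{-1}X|^2\big].\tag{4}$$

In each setting below we give a nonzero multiple $U_j$ of $\psi_{2j}(S_2)$ such that
$$\mathsf E[U_jX_k]=\Psi_{jk},\qquad 0\le j,k\le K.\tag{5}$$
Then (A2) and (3) give $Y=\sum_j\beta_jU_j$. The choice $Y=U_K$ is admissible, and every admissible $Y$ has $Y^2\le\sum_jU_j^2$ by the Cauchy–Schwarz inequality. Therefore
$$\mathsf E\big[U_K^2|\Psi^{-1}X|^2\big]\le R_K\le\sum_{j=0}^K\mathsf E\big[U_j^2|\Psi^{-1}X|^2\big].\tag{6}$$

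All the moments we need come from the Gaussian moment generating function. For centered, jointly normal variables $Z_i$, it gives
$$\mathsf E\prod_i e^{Z_i-\mathsf{Var}(Z_i)/2}=\prod_{i<l}e^{\mathsf{Cov}(Z_i,Z_l)}.\tag{7}$$

### 3.1. Normal setting

Let $S$ be a standard Brownian motion. Define the Hermite polynomials and the basis by
$$e^{ux-u^2/2}=\sum_{k\ge0}\mathit{He}_k(x)\frac{u^k}{k!},\qquad \psi_{nk}(x)=\frac{\mathit{He}_k(x/\sqrt{t_n})}{\sqrt{k!}}.\tag{8}$$
Put $\rho=t_2/t_1$ and $c_\rho=2\log(2+\sqrt\rho)$. The two limits in the following theorem are Theorem 1 of [8].

**THEOREM 1.** *For the basis* (8), *under* (A2), *and for all $K$ and $N$,*
$$\frac{e^{c_\rho K}}{(K+1)^2}\le 1+N\sup_{|\beta|=1}\mathsf{MSE}(\tilde\beta)\le(K+1)^2e^{c_\rho K}.\tag{9}$$
*Consequently, for any $\delta>0$,*
$$\lim_{N\to\infty}\sup_{|\beta|=1}\mathsf{MSE}(\tilde\beta)=\begin{cases}0,&\text{if }K\le(1-\delta)\log N/c_\rho,\\ \infty,&\text{if }K\ge(1+\delta)\log N/c_\rho.\end{cases}$$

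Set $U_j=\rho^{j/2}\psi_{2j}(S_2)$, and write
$$\binom{j}{a,b}=\frac{j!}{a!\,b!\,(j-a-b)!}$$
for the trinomial coefficient. The proof needs one lemma, which is proved in Section 5.1.

**LEMMA 1.** *We have $\Psi=I$, relation* (5) *holds, and*
$$M_{jk}:=\mathsf E[U_j^2X_k^2]=\sum_{\substack{a,b\ge0\\ a+b\le\min(j,k)}}\binom{j}{a,b}\binom{k}{a,b}\rho^{\,j-a-b}.\tag{10}$$

PROOF OF THEOREM 1. Because $\rho\ge1$, each summand in (10) is nondecreasing in $j$ and $k$, and so is the range of summation. Thus $M_{jk}\le M_{KK}$ for $j,k\le K$, and (6) gives
$$M_{KK}\le R_K\le(K+1)^2M_{KK}.\tag{11}$$

For $a+b\le K$, let $w_{ab}=\binom{K}{a,b}(\sqrt\rho)^{K-a-b}$. By (10) and the trinomial theorem,
$$\sum w_{ab}^2=M_{KK},\qquad \sum w_{ab}=(1+1+\sqrt\rho)^K=e^{c_\rho K/2}.$$
There are at most $(K+1)^2$ terms, all positive. By the Cauchy–Schwarz inequality on the left and positivity on the right,
$$\frac{e^{c_\rho K}}{(K+1)^2}\le M_{KK}\le e^{c_\rho K}.\tag{12}$$
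Together, (11) and (12) prove (9).

If $K\le(1-\delta)\log N/c_\rho$, then $R_K/N\le(K+1)^2N^{-\delta}\to0$. If $K\ge(1+\delta)\log N/c_\rho$, then $K\to\infty$ and $R_K/N\ge(K+1)^{-2}e^{\delta c_\rho K/(1+\delta)}\to\infty$. The worst-case error is $(R_K-1)/N$, so both limits follow. □

As a numerical check, take $\rho=2$, $Y=U_K$ and $N=500$. For $K=1,2,3$, formula (10) gives the exact errors $0.010$, $0.082$ and $0.678$. The simulated values in Table 1 of [8] are $0.01$, $0.08$ and $0.67$.

### 3.2. Lognormal setting

Now let $S(t)=e^{W(t)-t/2}$, where $W$ is a standard Brownian motion. The basis consists of the rescaled powers
$$\psi_{nk}(S_n)=e^{kW(t_n)-k^2t_n/2}.\tag{13}$$
Theorem 2 of [8] gives convergence when $K^2=(1-\delta)\log N/(5t_1+t_2)$ and divergence when $K^2=(1+\delta)\log N/(3t_1+t_2)$. The next theorem contains both statements and closes the gap between them. Put $\lambda=4t_1+t_2$.

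**THEOREM 2.** *For the basis* (13), *under* (A2), *there is a constant $\theta$ depending only on $t_1$ such that*
$$\theta^{-1}e^{\lambda K^2-t_1K}\le 1+N\sup_{|\beta|=1}\mathsf{MSE}(\tilde\beta)\le\theta^3(K+1)^3e^{\lambda K^2}.\tag{14}$$
*Consequently, for any $\delta>0$,*
$$\lim_{N\to\infty}\sup_{|\beta|=1}\mathsf{MSE}(\tilde\beta)=\begin{cases}0,&\text{if }K^2\le(1-\delta)\log N/\lambda,\\ \infty,&\text{if }K^2\ge(1+\delta)\log N/\lambda.\end{cases}$$

Set $U_j=\psi_{2j}(S_2)$ and $q=e^{t_1}$. By (7),
$$\Psi_{kl}=\mathsf E[U_kX_l]=q^{kl},\qquad \mathsf E[U_j^2X_kX_l]=e^{j^2t_2}\,q^{2jk}\,\Psi_{kl}\,q^{2jl}.\tag{15}$$
In particular, (5) holds.

The next lemma, proved in Section 5.2, says that $\Psi$ is comparable to its diagonal. Its proof uses the standard bound for a Toeplitz form in terms of its symbol [9]. It is already known that the smallest eigenvalue of the lognormal moment matrix stays away from zero; see Berg, Chen and Ismail [3].

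**LEMMA 2.** *There is a constant $\theta=\theta(t_1)\ge1$ such that, for all $K$ and all $x\in\mathbb R^{K+1}$,*
$$\theta^{-1}\sum_kq^{k^2}x_k^2\le x^\top\Psi x\le\theta\sum_kq^{k^2}x_k^2.\tag{16}$$
*The entries $\omega_{kl}$ of $\Psi^{-1}$ satisfy*
$$|\omega_{kl}|\le\theta q^{-(k^2+l^2)/2},\qquad|\omega_{0K}|\ge q^{-K(K+1)/2}.\tag{17}$$

PROOF OF THEOREM 2. By (15), $\mathsf E[U_j^2(\sum_l\omega_{kl}X_l)^2]=e^{j^2t_2}x^\top\Psi x$, where $x_l=\omega_{kl}q^{2jl}$. Apply (16) and sum over $k$. This shows that $\mathsf E[U_j^2|\Psi^{-1}X|^2]$ lies between $\theta^{-1}$ and $\theta$ times
$$\sum_{k,l=0}^Ke^{j^2t_2}\,\omega_{kl}^2\,q^{l^2+4jl}.$$
By (17), every term is at most $\theta^2e^{\lambda K^2}$ when $j\le K$. When $j=K$, the term with $k=0$ and $l=K$ is at least $e^{\lambda K^2-t_1K}$. Now (6) gives (14), and the limits follow as in Theorem 1. □

## 4. Multiperiod problem

We return to the algorithm (2), with $m\ge2$ fixed. For a function $G$, let $\|G\|_n$ be its $L^2$ norm under the law of $S_n$. The error of interest is
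$$\varepsilon_n=\mathsf E\|\hat C_n-C_n\|_n^2.$$

### 4.1. General bound

Let $\kappa_n(x)=\psi_n(x)^\top\Psi_n^{-1}\psi_n(x)$. This is the reciprocal of the Christoffel function, whose role in least-squares approximation is described in [6].

**THEOREM 3.** *Assume* (A0). *Let $\sigma,\eta\ge1$ satisfy $\mathsf E[\kappa_n(S_n)^2]\le\sigma^2$ for $1\le n<m$ and $\mathsf E[h_n(S_n)^4]\le\eta^2$ for $2\le n\le m$. Then, for $1\le n<m$,*
$$\varepsilon_n\le\frac{\sigma\eta}{N}\sum_{i=1}^{m-n}\big(1+2(i-1)\sigma\big)\Big(1+\frac{2\sigma^2}{N}\Big)^{m-n-i}.\tag{18}$$
*In particular, all the $\varepsilon_n$ tend to zero if $\sigma^2\eta/N\to0$. For $\varepsilon_{m-1}$ it is enough that $\sigma\eta/N\to0$.*

To compare this with [8], we recall two of the hypotheses made there.

(B1) The second and fourth moments of $\psi_{nk}(S_n)$ increase with $n$ and with $k$.

(B3) $\mathsf E[h_n(S_n)^4]\le(t_n/t_{n-1})^{2K}\mathsf E[\psi_{nK}(S_n)^4]$.

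Their remaining hypothesis (B2), a normalization of the coefficients at $t_{m-1}$, is not needed. With $\|\cdot\|$ the Frobenius norm, put
$$\mu_p=\mathsf E[\psi_{mK}(S_m)^p],\qquad c=\max_{1\le n<m}\frac{t_{n+1}}{t_n},\qquad B_K=\max_{1\le n<m}\|\Psi_n^{-1}\|,$$
$$A_K=(K+1)\max\{c^K,B_K^2(K+1)\}\,\mu_4.$$

**COROLLARY 1.** *Under* (A0), (B1) *and* (B3), *for $K\ge1$, $N\ge2$ and $1\le n<m$,*
$$\varepsilon_n\le\frac2N\,(2^{m-n}-1)\,B_KA_K^{m-n}.\tag{19}$$
*For $N=1$, the same bound holds with an extra factor $1+o(1)$ as $K\to\infty$.*

Theorem 3 of [8] is (19) with the leading factor $2$ replaced by $(K+1)^2\mu_2^2(1+o(1))$. It follows from the corollary, because (B1) gives $\mu_2\ge1$. Theorem 3 and Corollary 1 are proved in Section 6.

### 4.2. Examples

Assume (B3) in both examples, and let $\delta>0$.

*4.2.1. Normal setting.* Inequality (12) with $\rho=1$ gives $\mathsf E[\psi_{nk}(S_n)^4]\le9^k$. Here $\kappa_n=\sum_k\psi_{nk}^2$, so Minkowski's inequality allows $\sigma=(K+1)3^K$, and (B3) allows $\eta=(3c)^K$. Hence all the $\varepsilon_n$ tend to zero if
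$$K\le\frac{(1-\delta)\log N}{3\log3+\log c}.$$
For $n=m-1$, the denominator can be lowered to $2\log3+\log c$. The denominator in [8] is $(m-n)(2\log3+\log c)$.

*4.2.2. Lognormal setting.* By (7), $\mathsf E[\psi_{nk}(S_n)^4]=e^{6k^2t_n}$. Inverting the matrix inequality (16) at date $t_n$ gives $\kappa_n\le\theta(t_n)\sum_ke^{-k^2t_n}\psi_{nk}^2$. We may therefore take
$$\sigma=(K+1)e^{2K^2t_m}\max_n\theta(t_n),\qquad \eta=c^Ke^{3K^2t_m}.$$
All the $\varepsilon_n$ then tend to zero if
$$K^2\le\frac{(1-\delta)\log N}{7t_m}.$$
The denominator in [8] is $(6(m-n)+2)t_m$.

## 5. Proofs for the single-period problem

### 5.1. Normal setting

PROOF OF LEMMA 1. Let $G_n=S_n/\sqrt{t_1}$, so that $\mathsf{Var}(G_1)=\mathsf{Cov}(G_1,G_2)=1$ and $\mathsf{Var}(G_2)=\rho$. By (8),
$$P(s):=e^{sG_2-\rho s^2/2}=\sum_j\frac{U_js^j}{\sqrt{j!}},\qquad Q(u):=e^{uG_1-u^2/2}=\sum_k\frac{X_ku^k}{\sqrt{k!}}.$$
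Normal variables have all exponential moments, so we may differentiate products of these functions under the expectation and compare Taylor coefficients.

With two factors, (7) gives $\mathsf E[Q(s)Q(u)]=\mathsf E[P(s)Q(u)]=e^{su}$. Hence $\mathsf E[X_jX_k]=\mathsf E[U_jX_k]=\mathbf 1\{j=k\}$, which proves $\Psi=I$ and (5).

With four factors, (7) gives
$$\mathsf E[P(r)P(s)Q(u)Q(v)]=e^{ru}\,e^{sv}\,e^{rv}\,e^{su}\,e^{\rho rs}\,e^{uv}.$$
On the left, the coefficient of $r^js^ju^kv^k$ is $M_{jk}/(j!\,k!)$. On the right, take the terms of orders $a,a',b,b'$ from the first four exponentials. The powers of $r$ and $s$ can agree only if $a+b=a'+b'$, and those of $u$ and $v$ only if $a+b'=a'+b$. So $a'=a$ and $b'=b$, and the last two exponentials must supply the orders $j-a-b$ and $k-a-b$. Thus
$$\frac{M_{jk}}{j!\,k!}=\sum_{a+b\le\min(j,k)}\frac{\rho^{\,j-a-b}}{a!^2\,b!^2\,(j-a-b)!\,(k-a-b)!},$$
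which is (10). □

### 5.2. Lognormal setting

PROOF OF LEMMA 2. We have $\Psi=DTD$, where $D=\operatorname{diag}(q^{k^2/2})$ and
$$T_{kl}=q^{-(k-l)^2/2}=\mathsf E\,e^{\mathrm i(k-l)W(t_1)}.$$
The density of $W(t_1)$ modulo $2\pi$ is
$$g(z)=(2\pi t_1)^{-1/2}\sum_{p\in\mathbb Z}e^{-(z+2\pi p)^2/(2t_1)}.$$
It is continuous, positive and periodic, so $\theta^{-1}\le2\pi g\le\theta$ for some $\theta\ge1$. For real $y$,
$$y^\top Ty=\int_0^{2\pi}\Big|\sum_ky_ke^{\mathrm ikz}\Big|^2g(z)\,dz.$$
By Parseval's identity, the eigenvalues of $T$ lie in $[\theta^{-1},\theta]$. Taking $y=Dx$ gives (16). The entries of $T^{-1}$ are at most $\theta$ in absolute value, and $\Psi^{-1}=D^{-1}T^{-1}D^{-1}$, which gives the first bound in (17).

For the second bound, let $f(z)=\sum_l\omega_{0l}z^l$. The identity $\Psi^{-1}\Psi=I$ says that $f(1)=1$ and $f(q^k)=0$ for $1\le k\le K$. Hence $f(z)=\prod_{k=1}^K(z-q^k)/(1-q^k)$, and its leading coefficient satisfies
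$$|\omega_{0K}|=\prod_{k=1}^K(q^k-1)^{-1}\ge q^{-K(K+1)/2}.\qquad\square$$

## 6. Proofs for the multiperiod problem

The argument uses the fact that projections and maxima do not increase errors, as in [17]. It also conditions on the paths drawn for later dates, as in [8] and in the analysis of bounded payoffs by Bayer, Redmann and Schoenmakers [2].

PROOF OF THEOREM 3. Condition on the paths that determine $\hat C_{n+1}$. Then (2) is an average of $N$ independent, identically distributed random functions. Their mean is the projection $\Pi_n(\hat V_{n+1}(S_{n+1}))$, and the $i$th function has squared norm $\hat V_{n+1}(S_{n+1}^{(i)})^2\kappa_n(S_n^{(i)})$.

Projection is a contraction, and $|\hat V_{n+1}-V_{n+1}|\le|\hat C_{n+1}-C_{n+1}|$. So, by (1), the mean lies within $\|\hat C_{n+1}-C_{n+1}\|_{n+1}$ of $C_n$. Adding squared bias and variance and then removing the conditioning gives
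$$\varepsilon_n\le\varepsilon_{n+1}+\frac1N\mathsf E\big[\hat V_{n+1}(S_{n+1})^2\kappa_n(S_n)\big],\tag{20}$$
where the path $S$ is independent of $\hat C_{n+1}$.

Every $G$ in the span of $\psi_{n+1}$ satisfies $G^2\le\|G\|_{n+1}^2\kappa_{n+1}$ pointwise, by the Cauchy–Schwarz inequality. Thus
$$\hat V_{n+1}^2\le h_{n+1}^2+\|\hat C_{n+1}\|_{n+1}^2\,\kappa_{n+1},$$
and the last term is absent when $n+1=m$. By the same inequality, the expectation in (20) is at most $\sigma\eta+\sigma^2\mathsf E\|\hat C_{n+1}\|_{n+1}^2$.

From (1), $\|C_n\|_n^2\le\|V_{n+1}\|_{n+1}^2\le\eta+\|C_{n+1}\|_{n+1}^2$. By induction, $\|C_{n+1}\|_{n+1}^2\le(m-n-1)\eta$, and so
$$\mathsf E\|\hat C_{n+1}\|_{n+1}^2\le2\varepsilon_{n+1}+2(m-n-1)\eta.$$
Substituting into (20), we obtain
$$\varepsilon_n\le\Big(1+\frac{2\sigma^2}N\Big)\varepsilon_{n+1}+\frac{\sigma\eta}N\big(1+2(m-n-1)\sigma\big).$$
Iterating from $\varepsilon_m=0$ gives (18). □

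PROOF OF COROLLARY 1. Since $\psi_{n0}\equiv1$, the matrix $\Psi_n$ has an eigenvalue at most $1$, so $B_K\ge1$. Also $\mu_4\ge1$ by (B1). We have $\kappa_n\le B_K|\psi_n|^2$, so Minkowski's inequality, (B1) and (B3) allow
$$\sigma=B_K(K+1)\sqrt{\mu_4},\qquad\eta=c^K\sqrt{\mu_4}.$$
For $K\ge1$, the definition of $A_K$ gives
$$4\le\sigma^2\le A_K,\qquad\sigma\eta\le B_KA_K,\qquad2\eta\le A_K.$$
Hence
$$\sigma\eta\big(1+2(i-1)\sigma\big)\le B_KA_K+(i-1)A_K^2\le2B_KA_K^i.$$
For $N\ge2$ we have $1+2\sigma^2/N\le2A_K$, and summing the geometric series in (18) gives (19). For $N=1$ we have $1+2\sigma^2\le2A_K(1+1/(2A_K))$. The extra factor tends to $1$, because $A_K\ge(K+1)^2$. □

## 7. Concluding remarks

The proof explains the constant in Theorem 1. Four factors, two at each date, can be paired in three ways. The two pairings that cross between the dates have weight $1$, and the pairing within dates has weight $\rho$. The number $2+\sqrt\rho$ is the sum of the square roots of these weights.

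Collecting the terms of (10) with a given value of $a+b$, by Vandermonde's identity, recovers formula (29) of [8] up to the normalization $\rho^j$. It is the uncollected form that makes the growth rate visible.

Like the results of [8], ours concern the estimator that uses the exact matrices $\Psi_n$. They make no claim about ordinary least squares with the sample matrix. The thresholds in Theorems 1 and 2 are exact, but we do not claim this for the constants in Section 4.2.
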